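\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Threshold Optimality for Energy Harvesting Updates with Backup Energy and I.I.D.\ Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a slotted update system in which a sensor with a finite battery, i.i.d.\ energy arrivals and a paid backup supply transmits over a channel with i.i.d.\ blocking and immediate feedback. The objective is the long-run average of the Age of Information (AoI) plus the weighted backup cost. Wang, Peng, Chen and Zhou showed that the optimal policy given by the Bellman equation has an AoI threshold at each battery level. We give a shorter proof. A blocked transmission acts like an idle slot with one energy packet removed, and the increment of a minimum lies between the increments of its two arguments. These two facts replace the earlier case analysis by one chain of inequalities. The proof is self-contained, allows any distribution of integer energy arrivals, and gives an explicit bound on the thresholds.
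\end{abstract}

\section{Introduction}
A remote monitor is useful only while its data are fresh. The Age of Information (AoI) measures freshness by the time since the newest delivered update was generated \cite{kaul}. When updates consume scarce energy and may be lost, the sensor has to decide how old the data should become before it tries again.

For energy harvesting sensors the answer is often a threshold that depends on the battery level. In \cite{bacinoglu}, this is shown for a finite battery in continuous time. In \cite{hatami}, it is shown for a slotted model with an error-free sensor link. In \cite{ceran}, an unreliable channel with retransmissions is treated by checking submodularity for pairs of actions. More recently, \cite{banerjee} obtains threshold properties for rateless coding with a unit battery by comparing one-sided derivatives of value functions.

Wang, Peng, Chen and Zhou \cite[Theorem~1]{wang21} established the threshold structure for a sensor that faces random blocking and can buy backup energy. Their proof, which reappears in \cite{wang22}, has three stages. A first induction, with three battery cases, shows that the value function is monotone in the AoI. A second induction compares its increments at adjacent battery levels; sixteen combinations of actions are reduced to four, of which one is written out. Three more battery cases then give submodularity. We know of no shorter earlier proof of this theorem.

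We keep the increment inequality discovered in \cite{wang21} and its use to obtain submodularity, but prove it by a different argument. No lemma of that paper is assumed. The contributions are the following.
\begin{itemize}
\item All three stages are replaced by Lemma~\ref{lem:key}, whose proof takes a few lines. It does not ask which action attains a minimum, and it does not treat an empty or a full battery separately.
\item The same lemma shows that the advantage of transmitting grows at a fixed positive rate with the AoI. Hence the thresholds are finite, and the two actions tie at no more than one age per battery level. This holds for all i.i.d.\ integer arrivals, including the Bernoulli arrivals of \cite{wang21}.
\end{itemize}
In \cite{wang21}, the Bellman equation is taken from \cite{sennott}. For completeness, Lemma~\ref{lem:bellman} derives it directly, using the standard vanishing-discount method of that reference.

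\section{System Model and Problem Formulation}
\label{sec:model}
\subsection{System Model Overview}
In slot $t=0,1,\dots$ the sensor either stays idle ($a[t]=0$) or sends a fresh update ($a[t]=1$). The channel is blocked with probability $p\in(0,1)$, independently from slot to slot. The sensor learns the outcome of a transmission before the next slot.

\subsection{Age of Information}
The AoI $\Delta[t]\in\{1,2,\dots\}$ obeys
\begin{equation}
\Delta[t+1]=
\begin{cases}
1,&\text{if an update is delivered},\\
\Delta[t]+1,&\text{otherwise}.
\end{cases}
\end{equation}

\subsection{Description of Energy Supply}
The battery holds $q[t]\in\mathcal B=\{0,\dots,B\}$ packets, where $1\le B<\infty$. A transmission uses one packet if there is one. Otherwise it uses backup energy at price $C_r\ge0$. Write
\[
q^-=\max\{q-1,0\}.
\]
After the action, $b[t]$ packets arrive, so that
\begin{equation}
q[t+1]=
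\begin{cases}
\min\{q[t]+b[t],B\},&a[t]=0,\\
\min\{q[t]^-+b[t],B\},&a[t]=1.
\end{cases}
\end{equation}
The $b[t]$ are i.i.d.\ copies of a nonnegative integer random variable $b$ and are independent of the channel. The model analyzed in \cite{wang21} is the case of Bernoulli $b$ and $B>1$.

\subsection{Problem Formulation}
Fix a weight $\omega>0$ and put $c=\omega C_r$. The goal is to minimize
\begin{equation}
\label{eq:problem}
\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{t=0}^{N-1}
\bigl(\Delta[t]+c\,a[t]\,\mathbf 1_{\{q[t]=0\}}\bigr)
\end{equation}
over all causal policies, which may be randomized and history dependent.

\section{Optimal Policy Analysis}
We first write the problem as a Markov decision process. We then state two lemmas and deduce the threshold structure.

\subsection{Markov Decision Process Formulation}
The state is $\mathbf x=(\Delta,q)$ and the one-step cost is $C(\mathbf x,a)=\Delta+c\,a\,\mathbf 1_{\{q=0\}}$. For any real function $V$ of the state and any integer $\Delta\ge0$, let
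\begin{equation}
W(\Delta,q)=\mathbb E\,V(\Delta+1,\min\{q+b,B\}).
\end{equation}
The one-step cost plus the expected next value of $V$ is
\begin{align}
Q(\Delta,q,0)&=\Delta+W(\Delta,q),\label{eq:Q0}\\
Q(\Delta,q,1)&=\Delta+pW(\Delta,q^-)\nonumber\\
&\quad+(1-p)W(0,q^-)+c\,\mathbf 1_{\{q=0\}}.\label{eq:Q1}
\end{align}
Define the Bellman operator $T$ and the advantage $D$ of transmitting by
\[
TV(\mathbf x)=\min_a Q(\mathbf x,a),\qquad
D(\mathbf x)=Q(\mathbf x,0)-Q(\mathbf x,1).
\]
The Bellman equation, for a function $V$ and a constant $g$, is
\begin{equation}
\label{eq:bellman}
g+V=TV.
\end{equation}
As in \cite{wang21}, the optimal action means the minimizer of $Q$. We break ties in favor of transmitting:
\begin{equation}
\label{eq:policy}
\pi^\star(\mathbf x)=1\iff D(\mathbf x)\ge0.
\end{equation}

\subsection{Structure Analysis of Optimal Policy}
Let $\delta$ denote the increment in age, $\delta f(\Delta,\cdot)=f(\Delta+1,\cdot)-f(\Delta,\cdot)$. The second line of \eqref{eq:Q1} does not depend on $\Delta$, so
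\begin{equation}
\label{eq:slopes}
\begin{aligned}
\delta Q(\Delta,q,0)&=1+\delta W(\Delta,q),\\
\delta Q(\Delta,q,1)&=1+p\,\delta W(\Delta,q^-).
\end{aligned}
\end{equation}
Thus transmitting at level $q$ and idling at level $q^-$ involve the same increment of $W$. This is what drives the first lemma.

For $\varepsilon\ge0$, say that $V$ has property $P(\varepsilon)$ if
\begin{equation}
\label{eq:P}
\delta V(\Delta,q)\ge p\,\delta V(\Delta,r)+\varepsilon
\end{equation}
for all $\Delta\ge1$, $q\in\mathcal B$ and $r\in\{q,q^-\}$. For $\varepsilon=0$, the choice $r=q$ says that $V$ is nondecreasing in the age, and $r=q-1$ is the inequality of \cite[Lemma~2]{wang21}. An inequality of the same shape appears in \cite[Theorem~5]{banerjee}.

\begin{lemma}
\label{lem:key}
If $V$ has $P(\varepsilon)$ for some $\varepsilon\ge0$, then $\delta D(\Delta,q)\ge\varepsilon$ for all $\Delta\ge0$ and $q\in\mathcal B$, and $TV$ has $P(1-p)$.
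\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

The second lemma supplies the value function. For $\beta\in(0,1)$, let $V_\beta$ be the pointwise limit of discounted value iteration,
\begin{equation}
\label{eq:VI}
V_{\beta,0}=0,\qquad V_{\beta,n+1}=T(\beta V_{\beta,n}).
\end{equation}
Following \cite{sennott}, a \emph{value function} is any pointwise limit of $V_\beta-V_\beta(1,0)$ along a sequence $\beta\uparrow1$.

\begin{lemma}
\label{lem:bellman}
A value function exists. Every value function $V$ has $P(0)$, satisfies
\begin{equation}
\label{eq:lip}
|V(\Delta,q)-V(\Delta,q^-)|\le c
\end{equation}
in all states, and solves \eqref{eq:bellman} for some $g$. From every initial state, the minimum of \eqref{eq:problem} is $g$ and the policy \eqref{eq:policy} attains it.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:bellman}.
\end{IEEEproof}

The main result now follows by using Lemma~\ref{lem:key} twice.

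\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, let $\pi^\star$ be the policy \eqref{eq:policy} of any value function. Then $\pi^\star$ minimizes \eqref{eq:problem}, and for each $q\in\mathcal B$ there is a finite threshold $\Delta_q$ such that
\[
\pi^\star(\Delta,q)=
\begin{cases}
0,&\Delta<\Delta_q,\\
1,&\Delta\ge\Delta_q.
\end{cases}
\]
Moreover, $\Delta_q\le\max\{1,\lceil \omega C_r/(1-p)\rceil\}$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:bellman}, $\pi^\star$ is optimal and $V$ has $P(0)$. By Lemma~\ref{lem:key}, $V=TV-g$ has $P(1-p)$. By Lemma~\ref{lem:key} again,
\[
D(\Delta+1,q)-D(\Delta,q)\ge1-p>0.
\]
So $D(\cdot,q)$ increases strictly to infinity, and $\Delta_q=\min\{\Delta\ge1:D(\Delta,q)\ge0\}$ is the required threshold.

For the bound, $D(0,q)=W(0,q)-W(0,q^-)-c\,\mathbf 1_{\{q=0\}}$ is at least $-c$ by \eqref{eq:lip}. Hence $D(\Delta,q)\ge(1-p)\Delta-c$.
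\end{IEEEproof}

Since $D(\cdot,q)$ has at most one zero, any other way of breaking ties also gives a threshold policy.

The proof in \cite{wang21} takes \eqref{eq:bellman} as given and treats $V$ as the limit of undiscounted value iteration started from zero. On that footing, Lemma~\ref{lem:key} alone gives the threshold structure. Indeed, the zero function has $P(0)$, and $P(0)$ is preserved by $T$, by subtracting constants and by pointwise limits. The first paragraph of the proof above then applies.

\section{Conclusion}
We have reproved the threshold theorem of \cite{wang21} for a finite battery, i.i.d.\ integer energy arrivals and i.i.d.\ blocking. The structure comes from a single comparison: the lower bound on the age increment at one battery level and the upper bound at the level below involve the same quantity. Eliminating that quantity proves the increment inequality with a margin of $1-p$, and this margin makes the thresholds finite.

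\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:key}}
\label{app:key}
Fix $\Delta$ and omit it from the notation. If $q-r\in\{0,1\}$, then also $\min\{q+b,B\}-\min\{r+b,B\}\in\{0,1\}$. Averaging \eqref{eq:P} over $b$ therefore gives
\[
\delta W(q)\ge p\,\delta W(r)+\varepsilon,\qquad r\in\{q,q^-\}.
\]
With $r=q$ this gives $\delta W\ge0$. With $r=q^-$ it gives $\delta D\ge\varepsilon$, by \eqref{eq:slopes}. In particular, $\delta Q(q,1)\le\delta Q(q,0)$.

If two numbers change by $u$ and $v$, where $u\le v$, then their minimum changes by an amount in $[u,v]$. Hence
\begin{equation}
\label{eq:sandwich}
1+p\,\delta W(q^-)\le\delta TV(q)\le1+\delta W(q).
\end{equation}
Use the left inequality at $q$ and the right inequality at $q^-$:
\[
\delta TV(q)\ge1+p\,\delta W(q^-)\ge p\,\delta TV(q^-)+1-p.
\]
This is $P(1-p)$ for $r=q^-$. For $r=q$ the property reads $\delta TV(q)\ge1$, which follows from \eqref{eq:sandwich} and $\delta W\ge0$.\hfill$\blacksquare$

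\subsection{Proof of Lemma~\ref{lem:bellman}}
\label{app:bellman}
Let $M(\Delta)=\sum_{j\ge0}p^j(\Delta+j+3cB)$. This function is positive and affine, and $M(\Delta)=\Delta+3cB+pM(\Delta+1)$. Let $\mathcal K$ be the set of functions $V$ that have $P(0)$ and satisfy \eqref{eq:lip}, $V(1,0)=0$ and $V(\Delta,q)\le M(\Delta)$. Such a function has $|V(1,q)|\le cB$ and is nondecreasing in the age, so
\begin{equation}
\label{eq:bounds}
-cB\le V(\Delta,q)\le M(\Delta).
\end{equation}
The set $\mathcal K$ contains $0$. It is closed under pointwise limits and under multiplication by $\beta\in(0,1)$.

\emph{Invariance.} Put $RV=TV-TV(1,0)$. We show that $V\in\mathcal K$ implies $RV\in\mathcal K$. Lemma~\ref{lem:key} gives $P(0)$. The difference $Q(\Delta,q,a)-Q(\Delta,q^-,a)$ equals $-c$ if $q=a=1$, and otherwise it is an average of differences of the form in \eqref{eq:lip}. So its absolute value is at most $c$, and minimizing over $a$ gives \eqref{eq:lip} for $RV$. Finally, $TV(1,0)\ge-cB$ by \eqref{eq:bounds}, so
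\begin{align*}
RV(\Delta,q)&\le Q(\Delta,q,1)+cB\\
&\le\Delta+pM(\Delta+1)+cB+c+cB\le M(\Delta).
\end{align*}

\emph{Limits.} The iterates \eqref{eq:VI} are nondecreasing in $n$, because $T$ is monotone and $T0\ge0$. Choosing the idle action bounds them by $\sum_{t\ge0}\beta^t(\Delta+t)$, so $V_\beta$ exists and is finite. The functions $h_n=V_{\beta,n}-V_{\beta,n}(1,0)$ satisfy $h_0=0$ and $h_{n+1}=R(\beta h_n)$, so they lie in $\mathcal K$. Each value of $RV$ depends continuously on finitely many values of $V$. Hence $h_\beta=V_\beta-V_\beta(1,0)$ lies in $\mathcal K$ and satisfies $h_\beta=R(\beta h_\beta)$.

By \eqref{eq:bounds} and a diagonal argument, $h_\beta$ converges pointwise along some sequence $\beta\uparrow1$. Every such limit $V$ lies in $\mathcal K$ and satisfies $V=RV$. This is \eqref{eq:bellman} with $g=TV(1,0)$.

\emph{Optimality.} By \eqref{eq:bellman}, $Q(\mathbf x,a)\ge g+V(\mathbf x)$, with equality for $a=\pi^\star(\mathbf x)$. Take expectations under any policy and sum over $t<N$. All terms are finite, since $\Delta[t]\le\Delta[0]+t$, and we get
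\[
\frac1N\sum_{t=0}^{N-1}\mathbb E\,C(\mathbf x[t],a[t])
\ge g+\frac{V(\mathbf x[0])-\mathbb E\,V(\mathbf x[N])}{N}.
\]
For $\pi^\star$ equality holds and $V\ge-cB$, so its average cost is at most $g$. For any policy with finite average cost, $\mathbb E\,\Delta[N]$ is bounded along a subsequence, because $C\ge\Delta$. By \eqref{eq:bounds}, so is $\mathbb E\,V(\mathbf x[N])$. The right side tends to $g$ along that subsequence, so the average cost is at least $g$.\hfill$\blacksquare$

\end{document}
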